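# Exact Limits of Debiasing and Thresholding for Ridge Regression and Its Conformal Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far debiasing and thresholding can improve ridge regression when the predictors are random and correlated and the dimension $p$ is polynomially larger than the sample size $n$. We consider all procedures that make $r$ rounds of thresholding, with unlimited computation on the Gram matrix, the responses and the selected variables between rounds. Let the Gaussian design have condition number at most $\kappa$, let the signal be $s$-sparse, and put $k=\lfloor\log(p/s)/\log(p/n)\rfloor$. Under a bound on the number of variables selected per round, the minimax relative error converges to $1/T_{rk}\{(\kappa+1)/(\kappa-1)\}$, where $T_j$ is the Chebyshev polynomial. We also find the exact minimax length of the resulting prediction intervals, which a split conformal interval attains. Consequences include a sharp threshold for one-round variable screening and the exact leading constant in the number of rounds needed for a polynomial error rate.

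*Key words:* Bias correction, conformal prediction, minimax risk, ridge regression, variable screening.

## 1 Introduction

Threshold ridge regression is attractive for correlated, high-dimensional predictors because it needs only one linear solve and one pass over the coefficients. Shao and Deng (2012) analysed it for fixed designs, Zhang and Politis (2022) added a bias correction, and Wang et al. (2025) treated general spectral filters. Wu et al. (n.d.) combined the corrected estimator with split conformal prediction, aiming at valid intervals of oracle length.

These analyses impose separation conditions on the projection $\theta$ of the coefficient vector $\beta$ onto the row space of the design. With random predictors and $p>n$, a new covariate lies outside that space, and sparsity of $\beta$ does not pass to $\theta$. Ridge-type scores have been proposed for screening in this setting (Fan and Lv, 2008; Wang and Leng, 2016). The basic question is whether a good enough bias correction makes thresholding succeed and, if not, how much is gained by repeating it.

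We answer this question exactly. Write

$$
\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \tau_j=T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh(j\vartheta).
$$

Each round can use $k$ orders of bias correction and no more, and the minimax relative error after $r$ rounds is $1/\tau_{rk}$. For signal variance at most $R^2$ and absolutely summable covariances, the minimax length of a valid prediction interval is

$$
2z_{1-\alpha/2}\sqrt{\sigma^2+R^2/\tau_{rk}^2}.
$$

No fixed number of rounds therefore attains the oracle length uniformly. The conformalized Lasso does attain it when $s\log p=o(n)$ (Bickel et al., 2009; Raskutti et al., 2010; Lei et al., 2018), so the loss is due to the small number of rounds.

Several lines of work are related. Fan and Lv (2008) observed that marginal screening can miss an active variable that is uncorrelated with the response. Warmuth et al. (2024) give lower bounds for rotation-invariant methods, a class that excludes thresholding. Celentano et al. (2020) bound first-order methods for designs with independent entries and $p\asymp n$. Our procedures may invert matrices within a round.

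For scalar functionals of a dense $\beta$ with unknown covariance, Verzelen and Gassiat (2018) proved impossibility results, and Kong and Valiant (2018) gave upper and lower bounds based on polynomial approximation. Lu (2026) found the minimax rate for a linear functional when $p\asymp n$. We use the moment estimators of Kong and Valiant, and our Lemma 3 belongs to this line of moment-matching bounds. Those results do not address selection or its repeated use on one sample.

Chebyshev iteration and its extremal matrices are classical (Golub and Varga, 1961; Greenbaum, 1979; Nemirovski and Yudin, 1983). Revealing one layer per round is also a familiar lower-bound strategy (Balkanski and Singer, 2018). Our contribution is to show that a round of selection on noisy, reused data is worth exactly $k$ steps of Chebyshev iteration.

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

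## 2 Methodology

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$ and wish to predict $Y_{n+1}$. Let $\mathbf X$ be the design matrix, with columns $x_1,\ldots,x_p$, let $\mathbf y$ be the response vector, and put $\mathbf G=\mathbf X\mathbf X^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 Threshold procedures

**Definition 1.** An *$r$-round procedure with budget $d$* is given by arbitrary measurable functions $f_1,\ldots,f_r$. It starts from the empty list $S_0$. In round $t$, each variable $j\notin S_{t-1}$ receives the score

$$
f_t(x_j;\mathbf G,\mathbf y,\mathbf X_{S_{t-1}}).
$$

The $d$ variables with the highest scores are appended in order to form $S_t$. Ties are broken at random.

An *estimator based on the procedure* is any estimator that is the sum of a vector supported on $S_r$ and a vector in the row space of $\mathbf X$. A *prediction set based on the procedure* may depend on the sample in any way. It depends on $X_{n+1}$ only through the coordinates in $S_r$ and the inner products $X_i^\top X_{n+1}$, $i\le n+1$.

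Ridge regression, its iterated bias corrections, principal component regression and partial least squares all have coordinates of the form $x_j^\top a(\mathbf G,\mathbf y)$. Thresholding any of them is a one-round procedure, provided at most $d$ variables pass. A later correction in the row space, as in Wu et al. (n.d.), is allowed, and so is split conformal calibration. Forward regression, iterated screening and iterative hard thresholding are multi-round examples. The same observations may be used in every round.

### 2.2 A Chebyshev-debiased threshold estimator

Take $r$ disjoint batches of $m$ observations. Let $(\mathbf X_t,\mathbf y_t)$ be batch $t$, and let $\mathbf G_t^{\uparrow}$ be the strictly upper triangular part of $\mathbf X_t\mathbf X_t^\top$. Following Kong and Valiant (2018), estimate $\Sigma^j(\beta-w)$, where $\Sigma$ is the covariance of the predictors, by

$$
M_{t,j}(w)=\binom mj^{-1}\mathbf X_t^\top(\mathbf G_t^{\uparrow})^{j-1}(\mathbf y_t-\mathbf X_tw).
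$$

The map $\ell(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$ sends $[1/\kappa,1]$ onto $[-1,1]$. Define coefficients $a_j$ and a correction $\widehat c_t$ by

$$
\tau_k-T_k\{\ell(\lambda)\}=\sum_{j=1}^ka_j\lambda^j,\qquad \widehat c_t(w)=\sum_{j=1}^ka_jM_{t,j}(w).
$$

Set $w_0=0$, $v_1=\widehat c_1(0)/\tau_k$ and, for $t\ge2$,

$$
v_t=\frac{2\tau_{(t-1)k}\{\tau_kw_{t-1}+\widehat c_t(w_{t-1})\}-\tau_{(t-2)k}w_{t-2}}{\tau_{tk}}. \tag{2.1}
$$

In each round, put $w_{tj}=v_{tj}\mathbf 1(|v_{tj}|>u_t)$. The estimator is $\widehat\beta=w_r$.

The thresholds are placed where little mass lies. Fix an integer $N\ge2$, and put $\gamma=N^{-1/2}$, $u_0=R/\sqrt s$ and $l_0=\gamma^{N^r}u_0$. In round $t$, divide $(l_{t-1},u_{t-1}]$ into $N$ windows of equal logarithmic length. Let $(l_t,u_t]$ be a window $I$ that minimizes $\sum_jv_{tj}^2\mathbf 1(|v_{tj}|\in I)$.

To fit Definition 1, use $|v_{tj}|$ as the score of an unselected variable and ignore coordinates outside $S_t$. This changes nothing when at most $d$ coordinates exceed $l_0$.

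### 2.3 The conformal interval

Use a further batch of $m$ observations for calibration. Let $\widehat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of its absolute residuals, and set

$$
\widehat C=[X_{n+1}^\top\widehat\beta-\widehat q,\ X_{n+1}^\top\widehat\beta+\widehat q]. \tag{2.2}
$$

This interval has coverage at least $1-\alpha$ under every i.i.d. law (Lei et al., 2018).

## 3 Theoretical Results

### 3.1 Assumptions

The constants $\kappa>1$, $\sigma>0$ and $R>0$ are fixed.

**A1** The observations are i.i.d., with $X_i\sim\mathcal N(0,\Sigma)$ and $Y_i=X_i^\top\beta+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$. Moreover, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|\beta\|_0\le s$.

**A2** $p=n^{\alpha_p+o(1)}$ and $s=n^{\alpha_s+o(1)}$, where $0\le\alpha_s<1<\alpha_p$. The ratio $(\alpha_p-\alpha_s)/(\alpha_p-1)$ is not an integer, and $k$ is its integer part.

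**A3** $d/s\to\infty$, and either (i) $r=1$ and $d=o(p)$, or (ii) $d\le p\,n^{-1-1/k-c}$ for some fixed $c>0$.

Assumption A1 concerns $\beta$ itself and places no condition on its projection. Assumption A2 excludes the exponents at which $k$ jumps. It implies that, at polynomial rates,

$$
\frac{sp^{k-1}}{n^k}\to0,\qquad \frac{n^{k+1}}{sp^k}\to0. \tag{3.1}
$$

Assumption A3(i) allows a single round to retain any vanishing fraction of the variables. The upper bound in A3(ii) allows every $d=n^{o(1)}$ when $\alpha_s=0$, and every $d\le n$ when $\alpha_p>3$.

### 3.2 Estimation and selection

Let $\Theta$ be the set of pairs $(\Sigma,\beta)$ satisfying A1 and $\|\beta\|\le R$.

**Theorem 1.** *Fix integers $k,r\ge1$ and $\varepsilon>0$. There are $N$ and $C$, depending only on $(\kappa,k,r,\varepsilon)$, with the following property. If $p\ge m\ge k+2$ and $d\ge Cs$, then throughout $\Theta$ the estimator of Section 2.2 satisfies*

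$$
\mathbb P\Big\{\|\widehat\beta-\beta\|>\Big(\frac1{\tau_{rk}}+\varepsilon\Big)R\Big\}\le C\Big(1+\frac\sigma R\Big)(\log p)^k\sqrt{\frac{sp^{k-1}}{m^k}}.
$$

The next theorem shows that no other scores or corrections do better.

**Theorem 2.** *Assume A2 and A3, with $r=n^{o(1)}$ and $s\ge r+1$. There is one sequence $(\Sigma,\beta)\in\Theta$ on which every $r$-round procedure with budget $d$, and every estimator $\widetilde\beta$ based on it, satisfy*

$$
\min\{\|\beta_{S_r^c}\|,\ \|\widetilde\beta-\beta\|\}\ge\{1-o_p(1)\}R/\tau_{rk}.
$$

*For fixed $r$, taking the infimum over these procedures and estimators,*

$$
\lim_{n\to\infty}\inf\sup_{\Theta}\mathbb E\|\widetilde\beta-\beta\|=R/\tau_{rk}.
$$

The difficult instance does not depend on the procedure. The lower bound thus holds even for score functions tuned to that instance.

**Corollary 1.** *Assume A2 with $\alpha_s=0$, and fix $0<b_0\le1/\sqrt2$. Consider the model A1 with $\|\beta\|\le R$ and every nonzero $|\beta_j|$ at least $b_0R$, so that we may take $s=\lfloor b_0^{-2}\rfloor$.*

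*(a) If $b_0\tau_k>1$, a one-round procedure with bounded budget retains all active variables with probability tending to one, uniformly.*

*(b) If $b_0\tau_k<1$, there is an instance with two active variables on which every one-round procedure with budget $o(p)$ misses one of them with probability tending to one.*

For example, take $\kappa=100$ and two active coefficients of equal size. Here $\tau_4<\sqrt2<\tau_5$, so the critical sample size for one round is $n=p^{4/5+o(1)}$. The thresholded Lasso needs only order $\log p$ observations.

**Corollary 2.** *Assume A2 with $\alpha_s=0$. Suppose that $s/\log n\to\infty$, $d/s\to\infty$ and $d=n^{o(1)}$. Fix $0<\eta<\{k-\alpha_p(k-1)\}/2$ and $0<\varepsilon<1$. Error at most $n^{-\eta}$, with probability tending to one uniformly over $\Theta$, is attainable in*

$$
(1+\varepsilon)\frac{\eta\log n}{k\vartheta}
$$

*rounds. It is not attainable if $1+\varepsilon$ is replaced by $1-\varepsilon$.*

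### 3.3 Prediction intervals

For prediction we measure the signal by its variance. Fix $B\ge2$, and let $\Theta'$ be the set of pairs satisfying A1,

$$
\beta^\top\Sigma\beta\le R^2\qquad\text{and}\qquad\max_i\sum_j|\Sigma_{ij}|\le B.
$$

For suitable $B$, the last condition covers the usual banded, autoregressive and fixed-block designs.

**Theorem 3.** *Assume A2 and A3, with $r$ fixed and $s\ge rk+1$. In case A3(i), assume also that $\alpha_s=0$. Then*

$$
\lim_{n\to\infty}\inf_{C}\sup_{\Theta'}\mathbb E|C|=2z_{1-\alpha/2}\sqrt{\sigma^2+R^2/\tau_{rk}^2}.
$$

*Here $|C|$ is Lebesgue measure. The infimum is over prediction sets based on $r$-round procedures with budget $d$ that have marginal coverage at least $1-\alpha$ on $\Theta'$. The limit is unchanged if coverage is required under every i.i.d. law, and it is attained by intervals of the form (2.2).*

## 4 Discussion

Debiasing and thresholding enter the answer only through the product $rk$. When $p\ge n^{2+c}$ for some $c>0$, we have $k=1$. No ridge correction then improves, in the worst case, on accelerated thresholding of residual correlations. As $p$ approaches $n$ on the logarithmic scale, higher-order corrections can replace many rounds.

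The results have limits. For $r\ge2$, we have not proved the lower bound for budgets beyond A3(ii). The transition exponents in A2 are also not covered. Definition 1 excludes methods that recompute the Gram matrix after reweighting or deleting a large, data-dependent set of columns. Finally, the window rule is designed to obtain the exact constant, and the constant in its budget is very large. On $\Theta'$, a single fixed threshold suffices.

# Supplementary Material

## S1 Lemmas and Proofs

We use the following standard fact. The singular values of an $n\times D$ standard Gaussian matrix are at most $\sqrt D+\sqrt n+t$ and, if $D\ge n$, at least $\sqrt D-\sqrt n-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** *Under A1, for fixed $w$, $j\le k$ and $p\ge m\ge k+2$,*

$$
\mathbb E\|M_{t,j}(w)-\Sigma^j(\beta-w)\|_\infty\le C_k(\|\beta-w\|+\sigma)(\log p)^k\sqrt{p^{k-1}/m^k}.
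$$

*Proof.* Put $u=\beta-w$. The statistic is the average, over $i_1<\cdots<i_j$, of

$$
(X_{i_1}X_{i_1}^\top)\cdots(X_{i_{j-1}}X_{i_{j-1}}^\top)\,X_{i_j}(Y_{i_j}-X_{i_j}^\top w).
$$

Its mean is $\Sigma^ju$. Write each factor as its mean plus a centred part. Group the resulting terms by the set $I$ of observations at which the centred part is taken. Different groups are uncorrelated.

For unit vectors $v$ and $v'$, Gaussian fourth moments give

$$
\mathbb E\|(X_iX_i^\top-\Sigma)v\|^2\le p+1,\qquad \mathbb E\{v'^\top(X_iX_i^\top-\Sigma)v\}^2\le2.
$$

The centred last factor obeys the same two bounds multiplied by $\|u\|^2+\sigma^2$. By independence, a coordinate of a term with $|I|=l\ge1$ has second moment at most $2(p+1)^{l-1}(\|u\|^2+\sigma^2)$. At most a fraction $(j/m)^l$ of the index tuples contain $I$. Each coordinate of the statistic therefore has variance at most

$$
2(\|u\|^2+\sigma^2)\sum_{l=1}^j\binom ml\Big(\frac jm\Big)^{2l}(p+1)^{l-1}\le C_k(\|u\|^2+\sigma^2)\frac{p^{k-1}}{m^k}.
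$$

A Gaussian polynomial $P$ of degree at most $2k$ satisfies $\|P\|_{L^a}\le(a-1)^k\|P\|_{L^2}$ for $a\ge2$ (Janson, 1997, Theorem 5.10). Take $a=2\log p$ and bound the maximum by the $\ell_a$ norm. □

**Lemma 2.** *Let $L\ge1$ and $\omega\in\{0,1\}$. There are a symmetric matrix $J$ of order $L+1$ with spectrum in $[1/\kappa,1]$, a vector $b$ and a unit vector $e$ such that $Jb,\ldots,J^Lb$ is a basis of $e^\perp$ and*

$$
b^\top J^\omega b=R^2,\qquad \frac{(e^\top b)^2}{e^\top J^{-\omega}e}=\frac{R^2}{\tau_L^2}.
$$

*Proof.* Define $\lambda_0<\cdots<\lambda_L$ by $\ell(\lambda_i)=\cos(i\pi/L)$, and put $\nu_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. Lagrange interpolation gives $\sum_i\nu_iP(\lambda_i)=P(0)$ for polynomials of degree at most $L$. The sign of $\nu_i$ is $(-1)^i$, so the choice $P=T_L\circ\ell$ gives $\sum_i|\nu_i|=\tau_L$. Take

$$
J=\operatorname{diag}(\lambda_i),\qquad b_i=R(-1)^i\sqrt{\frac{|\nu_i|}{\tau_L\lambda_i^\omega}},\qquad e_i\propto\sqrt{|\nu_i|\lambda_i^\omega}.
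$$

Then $e^\top P(J)b$ is proportional to $P(0)$, which gives the orthogonality. Linear independence follows from the Vandermonde determinant, and the two identities follow by substitution. □

The next lemma shows that the Gram matrix hides any dependence that passes through at least $k$ unobserved variables.

**Lemma 3.** *Let the $n$ rows of $(V,x,U)$ be i.i.d. centred Gaussian, where $x$ has one column and $U$ has $h$ columns, $1\le h\le n$. Suppose that their covariance $\Psi$ has spectrum in $[1/C_0,C_0]$, that $\Psi_{UU}\preceq I$, and that*

$$
\Psi_{Vx}=0,\qquad \Psi_{VU}\Psi_{UU}^i\Psi_{Ux}=0\quad(0\le i\le k-2). \tag{S1.1}
$$

*Let $W$ be an independent $n\times(D-h)$ standard Gaussian matrix, and put $\Gamma=UU^\top+WW^\top$. Then the total variation distance between the laws of $(V,x,\Gamma)$ and $(V,-x,\Gamma)$ is at most*

$$
C\Big\{h\sqrt{n/D}+\|\Psi_{Ux}\|\sqrt{n^{k+1}/D^k}+e^{-n/2}\Big\}, \tag{S1.2}
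$$

*where $C$ depends only on $k$ and $C_0$.*

*Proof.* We may assume that $\rho=\sqrt{n/D}$ is smaller than a suitable constant, since otherwise the bound is trivial. We approximate the model by a mixture whose likelihood is explicit.

*Step 1: The mixture.* Put $Z=(V,x)$, $\Omega=\Psi^{-1}$ and $K=I-\Psi_{UU}$. For $Q\in\mathbb R^{D\times h}$, let $(Z,\widetilde W)$ have i.i.d. centred Gaussian rows with precision matrix

$$
\Omega(Q)=\begin{pmatrix}\Omega_{ZZ}&\Omega_{ZU}Q^\top\\ Q\Omega_{UZ}&I_D+Q(\Omega_{UU}-I)Q^\top\end{pmatrix}.
$$

The Schur complement of $\Omega_{ZZ}$ is $I_D+Q(\Psi_{UU}^{-1}-I)Q^\top\succeq I_D$. Thus $\Omega(Q)$ is positive definite and, with $H=Q^\top Q$,

$$
\det\Omega(Q)\propto\det\{I+K(H-I)\}.
$$

By rotation invariance, the law $P_H$ of $(Z,\widetilde W\widetilde W^\top)$ depends only on $H$. The law of $(Z,\Gamma)$ is $P_I$.

Put $D_0=D-h-1$ and $\Lambda=D_0I-nK\succ0$. Give $Q$ the proper prior density proportional to

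$$
\det\Omega(Q)^{-n/2}\exp\{-\operatorname{tr}(\Lambda H)/2\},
$$

and let $\bar P$ be the resulting mixture of the laws $P_H$.

*Step 2: The mixture is close to $P_I$.* Let $\phi(H)=\operatorname{tr}H-h-\log\det H$. Lebesgue measure on $Q$ induces a multiple of $(\det H)^{D_0/2}\,dH$. Hence $H$ has density proportional to

$$
\exp\{-D_0\phi(H)/2+n\phi(H_K)/2\},\qquad H_K=I+K^{1/2}(H-I)K^{1/2}.
$$

Since $0\preceq K\preceq I$, Ostrowski's theorem shows that the ordered eigenvalues of $H_K-I$ are those of $H-I$ multiplied by numbers in $[0,1]$ (Horn and Johnson, 2013, Section 4.5). Therefore $0\le\phi(H_K)\le\phi(H)$.

Write $\mathcal I(t)=\int_{H\succ0}e^{-t\phi(H)}dH$. The function $\phi$ is convex and vanishes at $I$, so rescaling about $I$ shows that $t^{h(h+1)/2}\mathcal I(t)$ is nondecreasing. As $n\le D_0/2$,

$$
\mathbb Ee^{D_0\phi(H)/8}\le\mathcal I(D_0/8)/\mathcal I(D_0/2)\le4^{h(h+1)/2}.
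$$

Jensen's inequality gives $\mathbb E\phi(H)\le Ch^2/D$.

To compare $P_H$ with $P_I$, take $Q$ to be $H^{1/2}$ followed by zero rows. For $H$ near $I$, the two precision matrices differ by $O(\|H-I\|_F)$ in Frobenius norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality then give

$$
\mathrm{TV}(P_H,P_I)\le C\sqrt n\min(1,\|H-I\|_F)\le C\sqrt{n\phi(H)}.
$$

Consequently, $\mathrm{TV}(\bar P,P_I)\le Ch\rho$.

*Step 3: The sign under the mixture.* Let $(g_i,o_i)$ be the eigenvalues and unit eigenvectors of $\widetilde W\widetilde W^\top$. The prior cancels the determinant in the likelihood, leaving a Gaussian integral over $Q$. In the singular basis of $\widetilde W$, this integral factorizes. The factor involving $z_i=Z^\top o_i$ is

$$
\int_{\mathbb R^h}\exp\Big[-\tfrac12z_i^\top\Omega_{ZZ}z_i-\sqrt{g_i}\,a^\top\Omega_{UZ}z_i-\tfrac12a^\top\{\Lambda+g_i(\Omega_{UU}-I)\}a\Big]da.
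$$

Given the Gram matrix, the $z_i$ are thus independent centred Gaussian vectors. With $E_i=\Lambda/g_i-I$, their covariances are

$$
\{\Omega_{ZZ}-\Omega_{ZU}(\Omega_{UU}+E_i)^{-1}\Omega_{UZ}\}^{-1}
=\Psi_{ZZ}-\Psi_{ZU}E_i(I+\Psi_{UU}E_i)^{-1}\Psi_{UZ}. \tag{S1.3}
$$

The singular value bounds and Step 2 give $\max_i|g_i-D|\le C\sqrt{nD}$, except with $\bar P$-probability at most $3e^{-n/2}+Ch\rho$. On this event,

$$
E_i=\frac{D_0-n-g_i}{g_i}\,I+\frac n{g_i}\,\Psi_{UU},
$$

and the two scalar coefficients are $O(\rho)$ and $O(\rho^2)$. Expand $E_i(I+\Psi_{UU}E_i)^{-1}$ as a power series in $\Psi_{UU}$. The coefficient of $\Psi_{UU}^j$ is at most $(C\rho)^{j+1}$ in absolute value.

By (S1.1), the terms with $j\le k-2$ do not contribute to the $(V,x)$ block of (S1.3). That block therefore has norm at most $C\rho^k\|\Psi_{Ux}\|$. Changing the sign of $x$ changes only this block and its transpose, and (S1.3) is uniformly nonsingular. The conditional Kullback–Leibler divergence between the two signs is thus at most $Cn\rho^{2k}\|\Psi_{Ux}\|^2$. Pinsker's inequality and Step 2 complete the proof. □

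We now construct the difficult design. Apply Lemma 2 with $L=rk$, and put $\mathcal K_i=\operatorname{span}\{Jb,\ldots,J^ib\}$, with $\mathcal K_0=\{0\}$. For $t\le r$, *layer $t$* is the orthogonal complement of $\mathcal K_{(t-1)k}$ in $\mathcal K_{tk}$. Layer $r+1$ is the span of $e$. Express $J$ and $b$ in any orthonormal basis whose vectors each lie in a layer, and set

$$
\Sigma=\operatorname{diag}(J,\ldots,J,I),\qquad \beta=(b,0,\ldots,0), \tag{S1.4}
$$

with $q=\lfloor p/(2L+2)\rfloor$ copies of $J$. Call the variables in the identity block *white*. There are at least $p/2$ of them. Let $j_*$ be the coordinate $e$ of the first block.

**Lemma 4.** *Assume A2 and $r=n^{o(1)}$. Assume either A3(ii), or A3(i) with $\alpha_s=0$. Under (S1.4), every $r$-round procedure with budget $d$ satisfies $\mathbb P(j_*\in S_r)\to0$.*

*Proof.* Reserve $D$ white variables and blocks $2,\ldots,M$, with $D$ and $M$ to be chosen. Let $\mathcal E$ be the event that no reserved white variable is selected before round $r$ and no variable of a reserved block is ever selected. The white variables are exchangeable, and so are blocks $2,\ldots,q$. Hence

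$$
\mathbb P(\mathcal E^c)\le\frac{2(r-1)dD}{p}+\frac{Mrd}{q-1}. \tag{S1.5}
$$

*Step 1: A restricted run.* If $j_*\in S_r$, there is a first round $t$ in which a variable of block 1 in a layer beyond $t$ is selected. Fix $t$ and such a position in the block. Let $x^1,\ldots,x^M$ be the columns at this position in blocks $1,\ldots,M$.

Run the first $t-1$ rounds again, making ineligible all reserved variables and all variables of block 1 in layers $t,\ldots,r+1$. The matrix $\mathbf G$ is left unchanged. This restricted run is a function of the collection $\mathcal F$ consisting of $\mathbf G$, $\mathbf y$, the eligible columns and their tie-breaking variables.

On $\mathcal E$, if $t$ is the first round described above, the two runs agree up to round $t-1$. If $x^1$ is then selected, it must rank first among $x^1,\ldots,x^M$ under a score function determined by $\mathcal F$.

*Step 2: The moment conditions.* Within one block, let $V$ contain the response and the layers before $t$. Let $x$ be the fixed coordinate, and let $U$ contain the remaining coordinates, with coordinate projection $\Pi$. Put $i_0=(t-1)k$.

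The covariance of a component of $V$ with the block is $Jv$, where $v=b$ or $v\in\mathcal K_{i_0}$. Thus $Jv\in\mathcal K_{i_0+1}$. The direction of $x$ is orthogonal to $\mathcal K_{i_0+k}$, so $\Pi$ maps $\mathcal K_i$ into itself for $i_0\le i\le i_0+k$. It follows that

$$
(J\Pi)^iJv\in\mathcal K_{i_0+1+i},\qquad 0\le i\le k-1.
$$

All these vectors are orthogonal to the direction of $x$, which is (S1.1). The other conditions of Lemma 3 hold with $h\le L$ and with $C_0$ depending only on $(\kappa,R,\sigma)$. Let $\Delta$ be the resulting bound (S1.2), with $h$ replaced by $L$ and $\|\Psi_{Ux}\|$ by $1$.

*Step 3: Exchanging two columns.* Fix $2\le a\le M$. Give block $a$ an artificial response, with coefficient $b$ and independent noise, and define

$$
(V^\pm,x^\pm,U^\pm)=\{(V^1,x^1,U^1)\pm(V^a,x^a,U^a)\}/\sqrt2.
$$

These are again two independent copies of one block, and their total contribution to $\mathbf G$ equals that of blocks 1 and $a$.

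Let $W$ consist of $D-h$ reserved white columns, and put $\Gamma=U^-U^{-\top}+WW^\top$. Then $(\mathcal F,x^1,\ldots,x^M)$ is a function of $(V^-,x^-,\Gamma)$ and of variables independent of this triple. Changing the sign of $x^-$ exchanges $x^1$ with $x^a$ and leaves $\mathcal F$ fixed. By Lemma 3, the probabilities that $x^1$ and $x^a$ rank first differ by at most $\Delta$. Averaging over $a$ gives

$$
\mathbb P(x^1\text{ ranks first})\le1/M+\Delta. \tag{S1.6}
$$

*Step 4: Choice of $D$ and $M$.* A union bound over rounds and positions gives

$$
\mathbb P(j_*\in S_r)\le\mathbb P(\mathcal E^c)+r(L+1)(1/M+\Delta).
$$

Under A3(ii), take $D=\lceil n^{1+1/k+c/2}\rceil$ and $M=\lceil\sqrt n\rceil$. Since $L=n^{o(1)}$, every term tends to zero by (S1.2) and (S1.5). Under A3(i), take $D=\lfloor p/2\rfloor$ and let $M\to\infty$ with $Md/p\to0$. The first term of (S1.5) vanishes, and $\Delta\to0$ by (3.1) with $\alpha_s=0$. □

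**Lemma 5.** *Suppose that there are at least $p/2$ white variables, $n=o(p)$ and $rd=o(p)$. Let $W_*$ contain the unselected white columns. Then $W_*W_*^\top\succeq(p/4)I$ with probability tending to one.*

*Proof.* The Gram matrix of all white columns has smallest eigenvalue at least $\{1/2-o_p(1)\}p$. By the singular value bound and a union bound, the largest squared norm of a submatrix with at most $rd$ white columns is $O_p\{n+rd\log(ep/(rd))\}=o_p(p)$. Subtracting the selected columns gives the claim. □

## S2 Proofs of Theorems

*Proof of Theorem 1.* Put $A=T_k\{\ell(\Sigma)\}$, so that $\|A\|\le1$. Let $\bar v_t$ be $v_t$ with $\widehat c_t(w)$ replaced by its conditional mean $(\tau_kI-A)(\beta-w)$. Put $\xi_t=\tau_{tk}(\beta-w_t)$. Since $\tau_{tk}=T_t(\tau_k)$, the Chebyshev recurrence and (2.1) give

$$
\tau_k(\beta-\bar v_1)=A\xi_0,\qquad \tau_{tk}(\beta-\bar v_t)=2A\xi_{t-1}-\xi_{t-2}\quad(t\ge2). \tag{S2.1}
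$$

The constants $C_1,C_2,\ldots$ below depend only on $(\kappa,k,r)$, and not on $N$.

*Step 1: Noise and budget.* Consider the event that $\|v_t-\bar v_t\|_\infty\le l_0/2$ for all $t\le r$. On this event, $|v_{tj}|>l_0$ implies $|v_{tj}|\le2|\bar v_{tj}|$. Induction on $t$ using (S2.1) gives

$$
\sum_jv_{tj}^2\mathbf 1(|v_{tj}|>l_0)\le C_1R^2. \tag{S2.2}
$$

At most $C_1R^2/l_0^2$ coordinates therefore exceed $l_0$, and this number is a constant multiple of $s$.

Apply Lemma 1 and Markov's inequality in round $t$, conditionally on the earlier batches and on the success of the earlier rounds. Summing over $t$ bounds the probability that the event fails by the expression in the theorem.

*Step 2: The error of thresholding.* Let $P$ be the union of the supports of $\beta,w_1,\ldots,w_r$, with coordinate projection $\Pi$. The windows are nested and $l_r=\gamma u_r$. Every retained entry exceeds $u_r$ in absolute value, so (S2.2) gives

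$$
|P|u_r^2\le su_0^2+rC_1R^2\le C_2R^2.
$$

The entries of $v_t$ in the chosen window have squared norm at most $C_1R^2/N$. All other discarded entries are at most $l_t\le l_r$ in absolute value. Including the noise,

$$
\|\Pi(\bar v_t-w_t)\|\le\sqrt{C_1}\,\gamma R+\tfrac32\sqrt{|P|}\,l_r\le C_3\gamma R.
$$

*Step 3: The compressed recurrence.* Every $\xi_t$ is supported on $P$. Applying $\Pi$ to (S2.1) shows that the $\xi_t$ follow the Chebyshev recurrence for $\Pi A\Pi$, with an error of at most $C_4\gamma R$ per step. Hence

$$
\|\xi_r-T_r(\Pi A\Pi)\beta\|\le C_5\gamma R.
$$

The matrix $\Pi A\Pi$ is symmetric with norm at most one, so $\|T_r(\Pi A\Pi)\|\le1$. Divide by $\tau_{rk}$ and choose $N$ so that $C_5\gamma\le\varepsilon$. □

*Proof of Theorem 2.* Take $\omega=0$ in Lemma 2. Choose the basis of each layer so that the projection of $b$ onto that layer is a multiple of one basis vector. Then $b$ has at most $r+1$ nonzero entries, and $|\beta_{j_*}|=R/\tau_{rk}$. Under A3(ii), Lemma 4 gives the bound on $\|\beta_{S_r^c}\|$.

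Under A3(i), we spread the last coordinate over $s'=s-1$ variables. Replace $J$ by $J\oplus I_{s'-1}$ and rotate the last $s'$ coordinates so that $e$ has all its entries there equal to $s'^{-1/2}$. The signal is now $s$-sparse. Use $q=\lfloor p/\{2(k+s')\}\rfloor$ blocks.

Each spread coordinate has direction

$$
u=s'^{-1/2}e+(1-1/s')^{1/2}e',
$$

where $e'$ is a unit vector in the added identity block. If $s'=1$, there is no $e'$ and it is omitted below. Apply Lemma 3 with $V$ the response, $x$ the coordinate along $u$, and $U$ an orthonormal complement of $u$ in $\mathbb R^{k+1}\oplus\operatorname{span}(e')$. The remaining directions are independent of these, and the change of basis does not affect $\mathbf G$.

Since $u\perp\mathcal K_k$, condition (S1.1) holds as in Step 2 of Lemma 4. Moreover,

$$
\|\Psi_{Ux}\|\le s'^{-1/2}\|(J-I)e\|\le s'^{-1/2}.
$$

With $D=\lfloor p/2\rfloor$, the bound (S1.2) tends to zero by (3.1). The spread coordinates of the inactive blocks all have the same selection probability. By the argument for (S1.6), each active spread coordinate is selected with probability at most

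$$
\frac1M+o(1)+\frac{Md}{s'(q-1)}.
$$

Here $s'(q-1)\asymp p$. Letting $M\to\infty$ slowly shows that only an $o_p(1)$ fraction of these coordinates is selected. Their coefficients are equal and have total norm $R/\tau_k$, which proves the bound on $\|\beta_{S_1^c}\|$.

In either case, write $S=S_r$. The restriction of $\widetilde\beta$ to $S^c$ lies in the row space of $\mathbf X_{S^c}$. By Lemma 5, with probability tending to one, the projection of $\beta_{S^c}$ onto that space has squared norm at most

$$
\frac4p\|\mathbf X_{S^c}\beta_{S^c}\|^2\le\frac4p\|\mathbf X_{\operatorname{supp}\beta}\|^2\|\beta_{S^c}\|^2=O_p(n/p)\|\beta_{S^c}\|^2.
$$

Thus $\|\widetilde\beta-\beta\|\ge\{1-o_p(1)\}\|\beta_{S^c}\|$.

For the matching upper bound, apply Theorem 1 with $m=\lfloor n/r\rfloor$ and use (3.1). Projecting $\widehat\beta$ onto the ball of radius $R$ preserves its support, does not increase its error and makes the loss bounded. Finally, let $\varepsilon\to0$. □

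*Proof of Theorem 3.* Write $z=z_{1-\alpha/2}$ and $v_*=\sigma^2+R^2/\tau_{rk}^2$.

*Step 1: Upper bound.* Use (2.1) with $m=\lfloor n/(r+1)\rfloor$ and the fixed threshold $u=\varepsilon/\sqrt s$. Suppose that $\|v_t-\bar v_t\|_\infty\le u/2$ in every round. Then

$$
|w_{tj}-\bar v_{tj}|\le\min(|\bar v_{tj}|,\,3u/2).
$$

On $\Theta'$, the $\ell_1$ operator norm of $A$ is bounded, $\|\beta\|\le R\sqrt\kappa$ and $\|\beta\|_1\le R\sqrt{\kappa s}$. Induction gives $\|\bar v_t\|\le C$ and $\|\bar v_t\|_1\le C\sqrt s$, with $C$ independent of $\varepsilon$. Applying Lemma 1 round by round, and using (3.1), shows that the supposed event has probability tending to one uniformly.

On this event, at most $Cs/\varepsilon$ variables pass the threshold and $\|w_t-\bar v_t\|^2\le C\varepsilon$. By (S2.1),

$$
\|\beta-w_r-T_r(A)\beta/\tau_{rk}\|\le C\sqrt\varepsilon.
$$

Since $T_r(A)$ commutes with $\Sigma$ and has norm at most one,

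$$
\|\Sigma^{1/2}(\beta-w_r)\|\le R/\tau_{rk}+C\sqrt\varepsilon.
$$

Let $\widehat\beta=w_r$ if $\|w_r\|\le3R\sqrt\kappa$, and $\widehat\beta=0$ otherwise. For small $\varepsilon$, this truncation is inactive on the event above. Given $\widehat\beta$, the calibration residuals are i.i.d. centred Gaussian with variance $\sigma^2+\|\Sigma^{1/2}(\beta-\widehat\beta)\|^2$. The mean of the relevant order statistic of $m$ absolute standard normal variables tends to $z$. Letting $\varepsilon\to0$ slowly gives $\limsup_n\sup_{\Theta'}\mathbb E|\widehat C|\le2z\sqrt{v_*}$.

*Step 2: What remains unknown at the new point.* Use (S1.4) with $\omega=1$. Take the basis obtained by orthonormalizing $Jb,\ldots,J^Lb$ and appending $e$. In this basis $J$ is tridiagonal, so its absolute row sums are at most $\sqrt3$. The instance therefore lies in $\Theta'$.

Condition on the sample. By Lemmas 4 and 5, with probability tending to one,

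$$
j_*\notin S_r,\qquad W_*W_*^\top\succeq(p/4)I,\qquad\|x_{j_*}\|^2\le2n.
$$

Reveal every coordinate of $X_{n+1}$ except $\zeta=X_{n+1,j_*}$ and the vector $w$ of unselected white coordinates. Given the revealed coordinates, $\zeta$ has variance $1/(e^\top J^{-1}e)$. By Lemma 2, $Y_{n+1}$ then has a conditional law $\mathcal N(\mu,v_*)$.

The inner products supply only the further quantities $\zeta x_{j_*}+W_*w$ and $\zeta^2+\|w\|^2$. Put $a=W_*^\top(W_*W_*^\top)^{-1}x_{j_*}$, so that $\|a\|^2\le8n/p$. Decompose $w=w_\parallel+w_\perp$ along the row space of $W_*$. Both quantities are functions of the pair

$$
w'=w_\parallel+\zeta a,\qquad \|w_\perp\|^2+\{\zeta^2-2\zeta a^\top w'+\zeta^2\|a\|^2\}.
$$

Given $\zeta$, the first component is a standard Gaussian vector shifted by a vector of norm $o_p(1)$. The second is an independent chi-squared variable with diverging degrees of freedom, shifted by $O_p(1)$. Removing both shifts changes the joint law by $o(1)$ in total variation, and the resulting pair is independent of $\zeta$.

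Thus, at a cost of $o(1)$ in total variation, we may keep the true law of the inputs of $C$ and take $Y_{n+1}$ to be $\mathcal N(\mu,v_*)$ given those inputs and the revealed coordinates.

*Step 3: Length.* Let $g$ be the density of $\mathcal N(\mu,v_*)$, and put $\psi=g(\mu+z\sqrt{v_*})$, a positive constant. Every measurable set $C$ satisfies

$$
\int_Cg\le\psi|C|+\int(g-\psi)_+=1-\alpha+\psi\,(|C|-2z\sqrt{v_*}).
$$

Taking expectations and using the coverage requirement gives $\mathbb E|C|\ge2z\sqrt{v_*}-o(1)$. □

*Proof of Corollary 1.* For (a), apply Theorem 1 with $\varepsilon<b_0-1/\tau_k$. An error smaller than $b_0R$ forces every active coordinate of $\widehat\beta$ to be nonzero.

For (b), choose $1<\kappa'<\kappa$ so that the corresponding value of $\tau_k$ is $1/b_0$. The first construction in the proof of Theorem 2, with $\kappa'$ and $r=1$, has two nonzero coefficients. Their magnitudes are $b_0R$ and $(1-b_0^2)^{1/2}R\ge b_0R$. Now apply Lemma 4, whose proof does not use the lower bound on $d$. □

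*Proof of Corollary 2.* Necessity follows from Theorem 2 and $\tau_{rk}\le e^{rk\vartheta}$.

For sufficiency, fix a large $r_0$ and restart after every $r_0$ rounds. Suppose that the current estimate $w$ is $s$-sparse and $\|\beta-w\|\le R'$. Apply Theorem 1 to the responses $Y_i-X_i^\top w$ on fresh batches, with sparsity $2s$, radius $R'$ and tolerance $1/\tau_{r_0k}$. Add the result to $w$ and keep the $s$ largest entries, which at most doubles the error. The radius is multiplied by at most

$$
4/\tau_{r_0k}\le8e^{-r_0k\vartheta}.
$$

For $r_0$ large, the radius reaches $n^{-\eta}$ within the stated number of rounds. There are $O(\log n)$ restarts, so the batches may have size of order $n/\log n$. While $R'\ge n^{-\eta}$, each restart fails with probability at most $n^{\eta-\{k-\alpha_p(k-1)\}/2+o(1)}$. A union bound completes the proof. □

## Bibliography

Balkanski, E. and Y. Singer (2018). The adaptive complexity of maximizing a submodular function. In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

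Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

Celentano, M., A. Montanari, and Y. Wu (2020). The estimation error of general first order methods. In *Proceedings of the 33rd Conference on Learning Theory*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B 70*(5), 849–911.

Golub, G. H. and R. S. Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik 3*, 147–168.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik 33*, 181–193.

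Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis* (2nd ed.). Cambridge University Press.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*(523), 1094–1111.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research 11*, 2241–2259.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*(2), 812–831.

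Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*(4B), 3683–3710.

Wang, X. and C. Leng (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society, Series B 78*(3), 589–611.

Wang, Y.-A., Y. Zhang, and Y. Zhang (2025). A unified spectral analysis of high-dimensional linear regression: Debiasing and thresholding. arXiv:2502.17261.

Warmuth, M. K., W. Kotłowski, M. Jones, and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (n.d.). Efficient prediction intervals via debiased conformal threshold ridge regression. Supplementary material.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*(3), 1401–1422.
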